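\documentclass{article}
\usepackage{times,a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sR}{{}^*\mathbb{R}}
\newcommand{\sC}{{}^*\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fr}{fr}

\title{Vanishing loss without a margin: a sharp threshold for (stochastic) subgradient descent on homogeneous neural networks}
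\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On homogeneous networks, constant step stochastic subgradient descent (SGD) approaches the KKT directions of the max-margin problem, provided that the normalized margin stays bounded away from zero \citep{SS25}. We determine how far this proviso can be weakened. For every degree of homogeneity $L\ge3$, we construct a semialgebraic model on which, for every step-size and an open set of initializations, the loss decreases monotonically to zero, yet the normalized margin tends to zero and the direction does not converge. On a diagonal ReLU network with two samples, the margin collapses along trajectories whose loss is of order $\norm{w}^{2-L}$. This order is optimal: if the loss tends to zero and is $o(\norm{w}^{2-L})$, then the normalized margin is almost surely bounded away from zero, for any batch size and without smoothness. Hence a vanishing loss implies the max-margin bias exactly when $L\le2$. The proof rests on an inequality valid for all subgradient sequences of semialgebraic functions, whatever their step-sizes.
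\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the optimizer picks one of them. This \emph{implicit bias} is best understood for networks $\Phi(\cdot;w)$ that are positively homogeneous of some degree $L$ in $w$, such as bias-free ReLU networks of depth $L$. For samples $(x_i,y_i)$ with binary labels, put $p_i(w)=y_i\Phi(x_i;w)$. The empirical risk and the margin are
\[
\cL(w)=\frac1n\sum_{i=1}^n l(p_i(w)),\qquad \sm(w)=\min_{i\le n}p_i(w),
\]
and $\sm(w/\norm w)$ is called the normalized margin.

For gradient flow, one small value of the loss is enough. From then on the normalized margin is bounded away from zero, and the direction converges to a KKT direction of the max-margin problem \citep{LL20,JT20}. \citet{SS25} obtained the same description of the limit points for constant step SGD on nonsmooth networks. With $u_k=w_k/\norm{w_k}$, their theorem holds on the event
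\[
\cE=[\liminf \sm(u_k)>0].
\]
This event requires the loss to be exponentially small in $\norm{w_k}^L$, and in continuous time it is part of the conclusion. In their Appendix F, the same authors consider a larger event $\cE'$, on which the loss need only be $o(\norm{w_k}^{2-L})$. There they are left with two scenarios: either the normalized margin has a positive limit, or it tends to zero and the KKT interpretation is lost.

This raises two questions. Can $\cE$ be replaced by the event that the loss tends to zero? And does the second scenario ever occur?

\paragraph{Main contributions}
\begin{enumerate}
\item For $L\ge3$, a vanishing loss is not enough. In Theorem~\ref{thm:open}, the loss decreases to zero at every step, from an open set of initializations, while $\sm(u_k)\to0$ and $(u_k)$ cycles through six directions of zero margin.
\item On a diagonal ReLU network of depth $L\ge3$, the margin can collapse while $\gamma\norm{w_k}^{L-2}\cL(w_k)$ tends to an arbitrarily small constant, where $\gamma$ is the step-size (Theorem~\ref{thm:relu}). The limit directions are then not even critical.
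\item No example can do better. If the loss tends to zero and $\gamma\norm{w_k}^{L-2}\cL(w_k)$ eventually stays below a constant depending only on the network and the data, then $\cE$ holds almost surely (Theorem~\ref{thm:threshold}). In particular, $\cE=[\cL(w_k)\to0]$ when $L\le2$. Moreover, the second scenario never occurs, apart from a trivial case (Corollary~\ref{cor:scenario}).
\end{enumerate}

The third result is outside the range of the descent lemma. Even for smooth networks, that lemma needs $\gamma\norm{w}^{2L-2}\cL(w)$ to be bounded, which is more restrictive by a factor $\norm w^L$. We use instead an inequality of entropy type (Theorem~\ref{thm:balance}). It shows that small steps cannot double the norm of the weights while all the predictions that drive them stay positive and small.

\paragraph{Organization of the paper}
Sections~\ref{sec:rw} to~\ref{sec:setting} cover earlier work, tools and the setting. The results are stated in Section~\ref{sec:main}. The examples are constructed in Section~\ref{sec:examples}, and their optimality is proved in Section~\ref{sec:threshold}. The appendices prove the inequality.

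\section{Related works}\label{sec:rw}

\paragraph{Linear models}
On separable data, logistic regression converges in direction to the max-margin separator under gradient descent \citep{Sou18} and under SGD with a small constant step \citep{NSS19}. For gradient descent this remains true at every constant step-size \citep{WBL23}. The last paper also shows that large steps can make the exponential loss diverge. In our examples the loss tends to zero.

\paragraph{Homogeneous networks}
The discrete-time results of \citet{LL20}, and their extension to nearly homogeneous networks by \citet{Cai25}, concern smooth models and full batches. They start from one iterate of sufficiently small loss and show that a smoothed margin increases afterwards. \citet{SS25} allow kinks and minibatches, under a hypothesis on the whole tail of the trajectory. Our positive result is of this second kind, so it does not subsume results of the first.

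\paragraph{Negative results}
\citet{VSS22} show that the KKT direction reached by gradient flow need not be a local optimum. \citet{LL20} give a smooth homogeneous model, which is not semialgebraic, on which the flow has no limit direction. In both cases the limit points have positive margin and satisfy the KKT conditions. The failures exhibited here come from discretization and cannot happen for the flow.

\paragraph{Subgradient sequences and tame geometry}
\citet{LS25} and \citet{CS26} analyze the subgradient method by projecting its iterates on the strata of a Lipschitz stratification. We borrow the idea of projecting on sets of decreasing dimension. Their estimates carry errors that are powers of the step-sizes, whereas we need to control a margin that may be smaller than any power of the step. Working in a non-archimedean field to obtain metric estimates is the approach of \citet{HY18}, and Lemma~\ref{lem:grad} is a gradient estimate of the kind they use. Lemma~\ref{lem:ext} is modeled on the extension theory of derivations on valued fields \citep{ADH17}. The near-additivity of $t\log|t|$ that it exploits is familiar from \citet{KP79}.

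\section{Preliminaries}\label{sec:prelim}

\paragraph{Semialgebraic sets and conservative fields.}
We use cell decomposition and the dimension theory of semialgebraic sets freely \citep{vdD98}. Let $f:\R^d\to\R$ be locally Lipschitz. A locally bounded map $D:\R^d\rightrightarrows\R^d$ with closed graph and nonempty values is a \emph{conservative field} for $f$ if, along every absolutely continuous curve, $\frac{d}{dt}f(x(t))=\ip{v}{\dot x(t)}$ for almost all $t$ and all $v\in D(x(t))$. For semialgebraic $f$, the Clarke subdifferential $\partial f$ is an example.

\begin{proposition}[{\citealp[Theorem 4]{BP21}}]\label{prop:strat}
If $f$ and its conservative field $D$ are semialgebraic, then $\R^d$ has a finite partition into semialgebraic $C^1$ manifolds $M$ such that $f_{|M}$ is $C^1$ and $\ip v\tau=d(f_{|M})(x)\tau$ for all $x\in M$, $v\in D(x)$ and $\tau\in T_xM$.
\end{proposition}

\paragraph{Two limit theorems.}
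We also need a conditional Borel--Cantelli lemma and the closure theorem for differential inclusions.

\begin{lemma}[\citealp{Fre73}]\label{lem:bc}
Let $(\cF_k)$ be a filtration and let $Z_k\in[0,1]$ be $\cF_{k+1}$-measurable. Almost surely, the series $\sum Z_k$ and $\sum\mathbb E[Z_k|\cF_k]$ either both converge, or both diverge with partial sums whose ratio tends to $1$.
\end{lemma}

\begin{lemma}[{\citealp[Section 1.4]{AC84}}]\label{lem:closure}
Let $H$ be a set-valued map with compact graph and convex values. Let $\mathsf v_j:[0,T]\to\R^d$ be uniformly Lipschitz curves converging uniformly to $\mathsf u$. If the distance from $(\mathsf v_j(t),\dot{\mathsf v}_j(t))$ to the graph of $H$ tends to zero for almost all $t$, then $\dot{\mathsf u}\in H(\mathsf u)$ almost everywhere.
\end{lemma}

\section{Problem setting}\label{sec:setting}

We keep the framework of \citet{SS25}.

\begin{assumption}\label{hyp:model}
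Each $p_i:\R^d\to\R$ is locally Lipschitz, semialgebraic and positively homogeneous of integer degree $L\ge1$. It has a semialgebraic conservative field $D_i$ with $D_i(\lambda w)=\lambda^{L-1}D_i(w)$ for $\lambda>0$, and $\mathsf a_i$ is a measurable selection of $D_i$.
\end{assumption}

The batches $B_k\subset\{1,\dots,n\}$ are independent and uniform among the sets of size $n_b$, and $\cF_k$ is generated by $w_0,B_0,\dots,B_{k-1}$. The iterates are
\begin{equation}\tag{SGD}
w_{k+1}=w_k+\sum_{i=1}^n\eta_{ik}\,\mathsf a_i(w_k),\qquad \eta_{ik}=-\frac{\gamma_k}{n_b}\,l'(p_i(w_k))\,\mathbf 1[i\in B_k].
\end{equation}
Gradient descent (GD) is the case $n_b=n$. The first of the next two assumptions is our main setting. It implies the second, with $q_0=0$.

\begin{assumption}\label{hyp:main}
The loss is $l(q)=e^{-q}$ or $l(q)=\log(1+e^{-q})$, and $\gamma_k=\gamma>0$ is constant.
\end{assumption}

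\begin{assumption}\label{hyp:general}
The loss is $C^1$, with $l'<0$ on some $[q_0,\infty)$. Moreover, $l'(a_k)/l'(b_k)\to0$ whenever $a_k,b_k\to\infty$ and $\limsup b_k/a_k<1$. The steps $\gamma_k$ are deterministic, positive and bounded.
\end{assumption}

\paragraph{On Assumption~\ref{hyp:model}.}
The chain rule along rays gives Euler's identity: $\ip vw=Lp_i(w)$ for $v\in D_i(w)$. Therefore
\begin{equation}\label{eq:euler}
\norm{w_{k+1}}^2-\norm{w_k}^2=2L\sum_i\eta_{ik}\,p_i(w_k)+\norm{w_{k+1}-w_k}^2.
\end{equation}
Define the relative step and the effective step-size by
\[
h_k=\frac{w_{k+1}-w_k}{\norm{w_k}},\qquad \bg_k=\frac{\gamma_k\norm{w_k}^{L-2}}{n}\sum_i|l'(p_i(w_k))|.
\]
If $G\ge1$ bounds all the $D_i$ on the unit sphere, then $\norm{h_k}\le nG\bg_k$.

\paragraph{On Assumption~\ref{hyp:main}.}
Both losses satisfy $|l'|\le l$, so $\bg_k\le\gamma\norm{w_k}^{L-2}\cL(w_k)$. They also satisfy $e^{-q}/2\le|l'(q)|\le e^{-q}$ for $q\ge0$, and $|l'(q)|\ge1/2$ for $q\le0$.

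\paragraph{On the events $\cE$ and $\cE'$.}
For a unit vector $u$, let $\bar D_s(u)$ be the projection on $u^\perp$ of $\conv\bigcup\{D_i(u):p_i(u)=\sm(u)\}$. This map has compact graph and convex values. Let $\cZ_s=\{u:0\in\bar D_s(u)\}$. When $D_i=\partial p_i$, the points of $\cZ_s$ with positive margin are the directions of the KKT points of $\min\{\norm w^2:\sm(w)\ge1\}$. We use three facts from \citet[Section 5, Appendices D and F]{SS25}.
\begin{enumerate}[label=(F\arabic*)]
\item Under Assumptions~\ref{hyp:model} and~\ref{hyp:main}, almost surely on $\cE$, $\norm{w_k}\to\infty$, $\sm(u_k)$ converges and $\dist(u_k,\cZ_s)\to0$.
\item The compact set $\sm(\cZ_s)$ has measure zero. Every solution of $\dot{\mathsf u}\in\bar D_s(\mathsf u)$ satisfies $\sm(\mathsf u(T))-\sm(\mathsf u(0))=\int_0^T\norm{\dot{\mathsf u}}^2$.
\item Let Assumptions~\ref{hyp:model} and~\ref{hyp:general} hold, with $\sum\gamma_k=\infty$, and with $n_b=n$ or $\sum\gamma_k^r<\infty$ for some $r\ge2$. Then $\sm(u_k)$ has a nonnegative limit and $\dist(u_k,\cZ_s)\to0$, almost surely on
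\[
\cE'=[\norm{w_k}\to\infty]\cap\Big[\norm{w_k}^{L-2}\sum_il'(p_i(w_k))\to0\Big]\cap[\sm(w_k)\ge q_0\text{ for all large }k].
\]
\end{enumerate}

\section{Main results}\label{sec:main}

We begin with the examples. The first has a single sample, so GD and SGD coincide. Repeating the sample gives the same trajectory for any batch size.

\begin{theorem}\label{thm:open}
For every $L\ge3$ there is $p:\R^6\to\R$ satisfying Assumption~\ref{hyp:model}, with $n=1$ and $D=\partial p$, that has the following property. For both losses of Assumption~\ref{hyp:main} and all $\gamma,\varepsilon>0$, there is a nonempty open set of initializations from which:
\begin{enumerate}[label=\roman*)]
\item $\cL(w_0)<\varepsilon$, and $\cL(w_k)$ decreases strictly to zero;
\item $\sm(u_k)\to0$;
\item $(u_k)$ has six limit points, all of zero margin. In particular, none is a KKT direction.
\end{enumerate}
\end{theorem}

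The second example is the diagonal ReLU network of depth $L$ and width two,
\[
\Phi(x;w)=\sum_{j=1}^2w_{L,j}\,\sigma\big(w_{L-1,j}\cdots\sigma(w_{1,j}\,x^{(j)})\big),\qquad\sigma=\max(\cdot,0).
\]
It is trained on $(c,1)$ with label $+1$ and on $(1,c)$ with label $-1$, where $c>1$. We take $D_i=\partial p_i$.

\begin{theorem}\label{thm:relu}
Let $L\ge3$ and let Assumption~\ref{hyp:main} hold. For this network, there are initializations of arbitrarily small loss from which GD classifies both samples correctly at all times, $\cL(w_k)\to0$ geometrically, and
\[
\gamma\norm{w_k}^{L-2}\cL(w_k)\longrightarrow\kappa_c:=\big(L(1+c^{2/L})\big)^{(L-2)/2}\,\frac{c^{2/L}-1}{2c}.
\]
Yet $\sm(u_k)\to0$, and $(u_{2k})$ and $(u_{2k+1})$ converge to two distinct points outside $\cZ_s$.
\end{theorem}

Here the decision boundary swings forever between the two samples, although the loss decays much faster than on $\cE$ for the gradient flow. Note that $\kappa_c\to0$ as $c\downarrow1$. The next theorem shows that, for a fixed network and dataset, the constant cannot be taken arbitrarily small.

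\begin{theorem}\label{thm:threshold}
Under Assumptions~\ref{hyp:model} and~\ref{hyp:main}, there is $\kappa>0$, depending only on $(p_i,D_i)_{i\le n}$, such that up to a null set
\[
\cE=[\liminf\sm(w_k)>0]\cap\big[\limsup\gamma\norm{w_k}^{L-2}\cL(w_k)<\kappa\big].
\]
In particular, $\cE=[\cL(w_k)\to0]$ up to a null set when $L\le2$.
\end{theorem}

The margin on the right-hand side is not normalized. For $L\ge3$ we thus obtain a gap. If $\sm(w_k)-(L-2)\log\norm{w_k}\to\infty$ along a diverging trajectory, then $\sm(w_k)$ is in fact of order $\norm{w_k}^L$ and (F1) applies. In Theorem~\ref{thm:relu}, this difference is bounded and both conclusions fail.

\begin{corollary}\label{cor:scenario}
In the setting of (F3), suppose that $L\ge2$ or $q_0>0$. Then $\lim\sm(u_k)>0$ almost surely on $\cE'$.
\end{corollary}

The case $L=1$, $q_0\le0$ has to be excluded, since $\cE'$ then allows data that cannot be separated, such as $p_1(w)=w$ and $p_2(w)=0$ on $\R$.

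Theorem~\ref{thm:threshold} and its corollary come from the following inequality, in which homogeneity plays no role. Put $\varphi(t)=-t\log|t|$ and $\varphi(0)=0$.

\begin{theorem}\label{thm:balance}
Let $f_1,\dots,f_n:\R^d\to\R$ be locally Lipschitz and semialgebraic, with semialgebraic conservative fields $D_i$, and let $K$ be a closed ball. There is $C>0$ with the following property. If $x_0,\dots,x_N\in K$ satisfy $\Delta_k:=x_{k+1}-x_k=\sum_i\eta_{ik}v_{ik}$, with $\eta_{ik}\in\R$ and $v_{ik}\in D_i(x_k)$, then
\[
\Big|\sum_{k<N}\Big(\sum_i\eta_{ik}\,\varphi(f_i(x_k))+\frac14\varphi(\norm{\Delta_k}^2)\Big)\Big|\le C\Big(1+\sum_{k<N}\Big(\sum_i|\eta_{ik}f_i(x_k)|+\norm{\Delta_k}^2\Big)\Big).
\]
\end{theorem}

Suppose that the $\eta_{ik}$ are nonnegative, the values $f_i(x_k)$ are small and positive, and the steps are short. Then each term on the left exceeds the matching term on the right by a large logarithmic factor, so the sum on the right must be small. By~\eqref{eq:euler}, this sum measures the growth of the norm.

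Two questions remain. The model of Theorem~\ref{thm:open} is not a standard architecture, and we do not claim that the initializations of Theorem~\ref{thm:relu} have positive measure. Whether a ReLU network can fail on an open set is therefore not settled here. Also, unlike (F1)--(F3), our proof of Theorem~\ref{thm:balance} does not extend to arbitrary o-minimal structures.

\section{Proofs of Theorems~\ref{thm:open} and~\ref{thm:relu}}\label{sec:examples}

\subsection{Proof of Theorem~\ref{thm:open}}

Write $w=(x,y,z)$ with $x,y,z\in\R^2$, and let $\mu=(3/2)^{1/L}$. For $x_1\ne0$, set
\[
a=|x_1|,\quad b=|x_2|,\quad c=|y_1|,\quad\tau=\frac{bc}a,\quad\nu=\tau^{L-5/4}a^{-3/4},
\]
\[
f=\tau^L-\nu\norm z^2,\qquad T=\frac{\tau^{L+1}}a-\tau^{L-3}a^2|z_1|-\mu\tau^{L-2}a|z_2|.
\]
Let $\chi$ be the continuous function equal to $0$ on $[0,0.8]$, equal to $1$ on $[0.9,1]$ and affine in between. Put $F=\chi(a/\norm w)\,(f+\max(T,0))$, with $F=0$ where $x_1=0$, and define
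\[
p(x,y,z)=F(x,y,z)+F(z,x,y)+F(y,z,x).
\]
The three terms have disjoint supports away from the origin. The function $p$ is semialgebraic, $L$-homogeneous and Lipschitz on the sphere, hence locally Lipschitz. It is invariant under cyclic shifts of $(x,y,z)$.

At points with nonzero coordinates, $a>0.9\norm w$ and $T=0$, we select $\mathsf a=\nabla f$, and likewise after shifts. This is the usual convention for the derivative of ReLU at zero. It gives an element of $\partial p$, because increasing $|z_1|$ makes $T$ negative. Elsewhere any measurable selection will do.

The function $f$ slowly pulls $z$ to the origin, where $\max(T,0)$ places a narrow and steep spike. The first iterate to touch the spike is thrown so far that $z$ becomes the dominant block, and the blocks exchange roles. The length of this jump depends exponentially on the margin. The next value of $\tau$, however, is determined by the direction of the jump, which is why no fine tuning is needed.

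Call $w$ \emph{admissible with parameters $(A,P)$} if its coordinates are nonzero and
\[
a=A,\quad A^{0.45}\le b,c\le A^{0.55},\quad|y_2|\le A^{0.55},\quad\norm z\le A^{0.3},\quad1\le\tau^L=P\le0.01\log A.
\]
Below, $o(1)$ refers to $A\to\infty$, uniformly over admissible points, with $\gamma$ and $L$ fixed.

\begin{lemma}\label{lem:phase}
Start GD at an admissible point with $A$ large enough. After finitely many steps, each of which strictly increases $p$, it reaches a point $(x,y,z)$ such that $(z,x,y)$ is admissible with parameters $A'\ge A^{1.9}$ and $P'\ge1.4P$. At all earlier iterates, $p=P+o(1)$ and both $a$ and $\norm w$ equal $A(1+o(1))$. The signs of $x_1$ and $y_1$ are preserved, and that of $z_1$ is reversed by the last step only.
\end{lemma}

\begin{proof}
Call a point \emph{regular} if its coordinates are nonzero, $y_2$ has its initial value, $\norm z\le A^{0.3}$, and the ratios of $x_1,x_2,y_1$ to their initial values lie between $\exp(-A^{-0.1})$ and $\exp(A^{-0.1})$. Near such a point $p=f+\max(T,0)$, and at the point itself
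\[
\tau^L=P+o(1),\qquad\tau=A^{o(1)},\qquad\nu=A^{-0.75+o(1)},\qquad\nu\norm z^2=o(1).
\]
If $T>0$, the three monomials in $T$ are at most $\tau^{L+1}/a=o(1)$, and $\norm z=o(1)$. So $p=P+o(1)$ in all cases, and the multiplier $\eta=\gamma|l'(p)|$ satisfies $A^{-0.01+o(1)}\le\eta\le\gamma$.

The derivative of a monomial with respect to $a$, $b$ or $c$ is a constant times that monomial divided by the variable. Hence a step from a regular point fixes $y_2$ and multiplies each of $x_1,x_2,y_1$ by
\begin{equation}\label{eq:drift}
1+O(\eta A^{-0.9}\log A).
\end{equation}

\emph{Slow steps.} If $T\le0$, the step multiplies $z$ by $1-2\eta\nu=1-o(1)$. Also, $T\le0$ forces $\norm z\ge A^{-3+o(1)}$, so $\norm z\ge A^{-4}$ after the step. Along any initial run of such steps from regular points, we thus have $A^{-4}\le A^{0.3}\exp(-2\sum\eta\nu)$, and hence $\sum\eta\le A^{0.75+o(1)}$. By~\eqref{eq:drift}, the logarithms of $a,b,c$ have moved by at most $A^{-0.15+o(1)}$, so the next iterate is regular too. Since $\eta$ is bounded below, the run is finite, and it ends at a regular point with $T>0$.

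On the segment covered by a slow step from $w$ to $w^+$, the function $f$ is smooth and its Hessian is $o(1)$. As $\nabla f(w)\neq0$, we get $p(w^+)\ge f(w^+)>f(w)=p(w)$.

\emph{The jump.} The step from the regular point with $T>0$ gives
\[
z_1^+=-\sgn(z_1)\,\eta\tau^{L-3}a^2(1+o(1)),\qquad z_2^+=-\sgn(z_2)\,\mu\eta\tau^{L-2}a(1+o(1)).
\]
Use primes for the quantities attached to $(z^+,x^+,y^+)$. Then $A'=|z_1^+|$ lies between $A^{1.99+o(1)}$ and $A^{2+o(1)}$. Both $b'=|z_2^+|$ and $c'=a(1+o(1))$ lie between $A^{0.99+o(1)}$ and $A^{1+o(1)}$, hence between $A'^{\,0.45}$ and $A'^{\,0.55}$. Next, $|x_2^+|$ and $\norm{y^+}$ are at most $2A^{0.55}\le A'^{\,0.3}$. Finally, $\eta$ cancels in
\[
\tau'=b'c'/A'=\mu\tau(1+o(1)).
\]
Thus $1.4P\le P'\le1.6P\le0.01\log A'$, and the shifted point is admissible. The jump raises $p$ from $P+o(1)$ to $P'+o(1)$.
\end{proof}

By cyclic symmetry the lemma can be applied indefinitely. It yields successive phases with parameters $A_j\to\infty$ and $P_j\to\infty$, so $p(w_k)$ increases strictly to infinity. During phase $j$ we have $\sm(u_k)=O(A_j^{-L}\log A_j)$, which gives ii). The coordinates $x_1,z_1,y_1$ dominate in turn, and each changes sign whenever it becomes dominant. So the limit points of $(u_k)$ are the six unit vectors on these three axes, and ii) shows that their margin is zero.

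It remains to find an open set of starting points. Fix $\tau>1$ with $l(\tau^L-1)<\varepsilon$. For large $A$, all points near $x=(A,\sqrt{\tau A})$, $y=(\sqrt{\tau A},1)$, $z=(1,1)$ are admissible and have loss below $\varepsilon$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:relu}}

For $s,t>0$, let $w(s,t)$ have $w_{r,1}=s$ for all $r$, $w_{r,2}=t$ for $r<L$, and $w_{L,2}=-t$. Both predictions are smooth near this point, with values $p_1=cs^L-t^L$ and $p_2=ct^L-s^L$. With $e_i=|l'(p_i)|$, one step of GD leads to $w(s^+,t^+)$, where
\[
s^+=s+\tfrac\gamma2s^{L-1}(ce_1-e_2),\qquad t^+=t+\tfrac\gamma2t^{L-1}(ce_2-e_1).
\]
This map commutes with the exchange of $s$ and $t$. So, while the coordinates stay positive, the iterates of GD are those of $\Psi(s,t)=(t^+,s^+)$, exchanged at odd times.

Put $\mu=c^{1/L}$ and $H(s,t)=\frac\gamma2s^{L-2}e_1$. Let $s\to\infty$ with $H$ in a fixed compact subset of $(0,\infty)$. Then $p_1=(L-2)\log s+O(1)$, so $t/s\to\mu$ and $p_2\sim(c^2-1)s^L$. It follows that, uniformly,
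\begin{equation}\label{eq:psi}
\Psi(s,t)/s=(\alpha(H),\beta(H))+o(1),\qquad\alpha(H)=\mu-\mu^{L-1}H,\quad\beta(H)=1+cH.
\end{equation}
With $H_*=(\mu^2-1)/(2c)$, we have
\begin{equation}\label{eq:hstar}
\beta(H)-\mu\alpha(H)=2c(H-H_*),\qquad\alpha(H_*)=\tfrac12(\mu+\mu^{-1})>1.
\end{equation}

Choose $0<H_-<H_*<H_+$ with $\alpha(H_+)>1$, and let $\mathcal R=\{s\ge\underline s,\ t>0,\ H_-\le H\le H_+\}$. If $\underline s$ is large, \eqref{eq:psi} and~\eqref{eq:hstar} give the following on $\mathcal R$.
\begin{enumerate}[label=(\alph*)]
\item $\Psi$ has positive coordinates, and it multiplies the first one by at least a constant larger than $1$.
\item If $H=H_-$, then $p_1\circ\Psi$ is at least a positive constant times $s^L$, so $H\circ\Psi<H_-$.
\item If $H=H_+$, then $p_1\circ\Psi<0$, so $H\circ\Psi\ge\frac\gamma4\underline s^{L-2}>H_+$.
\end{enumerate}

Fix any sufficiently large $s$. Since $H(s,s)<H_-$ and $H(s,\mu s)>H_+$, some compact interval $I_0$ is mapped onto $[H_-,H_+]$ by $H(s,\cdot)$. Suppose that $I_k$ is a compact interval on which $\Psi^j(s,\cdot)\in\mathcal R$ for all $j\le k$, and which $H\circ\Psi^k(s,\cdot)$ maps onto $[H_-,H_+]$. By (b) and (c), the continuous function $H\circ\Psi^{k+1}(s,\cdot)$ takes values on both sides of $[H_-,H_+]$. It therefore maps a compact subinterval $I_{k+1}\subset I_k$ onto $[H_-,H_+]$, and (a) continues the induction.

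For $t\in\bigcap_kI_k$, the orbit $(s_k,t_k)=\Psi^k(s,t)$ stays in $\mathcal R$. Hence $s_k\to\infty$ and $t_k/s_k\to\mu$. Then \eqref{eq:psi} and~\eqref{eq:hstar} force $H(s_k,t_k)\to H_*$ and $s_{k+1}/s_k\to\alpha(H_*)$. We obtain
\[
\gamma\cL(w_k)\sim H_*s_k^{2-L},\qquad\norm{w_k}^2\sim L(1+\mu^2)s_k^2,\qquad0<\sm(w_k)=(L-2)\log s_k+O(1).
\]
The initial loss is $O(s^{2-L})$, so the claims on the loss and the margin follow.

The even and odd iterates converge in direction to $w(1,\mu)$ and $w(\mu,1)$. At each of these points one prediction vanishes and the other is positive. The vanishing one is smooth, and its gradient is nonzero and, by Euler's identity, tangent to the sphere. So neither direction belongs to $\cZ_s$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

We first exclude $\sm(u_k)\to0$. This is where Theorem~\ref{thm:balance} is used.

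\begin{proposition}\label{prop:limsup}
Under Assumptions~\ref{hyp:model} and~\ref{hyp:general}, there is $\delta\in(0,1)$, depending only on $(p_i,D_i)_{i\le n}$, such that $\limsup\sm(u_k)>0$ almost surely on the event
\[
\mathcal G=[\norm{w_k}\to\infty]\cap[\limsup\norm{h_k}<\delta]\cap\bigcup_{q>0,\ q\ge q_0}[\sm(w_k)\ge q\text{ for all large }k].
\]
\end{proposition}

\begin{proof}
On $\mathcal G$, take $k_0$ from which on $\sm(w_k)\ge q$ and $\norm{h_k}\le\delta$. By~\eqref{eq:euler}, the norm increases from then on. Let $k_{j+1}$ be the first time after $k_j$ at which $\norm{w_k}\ge2\norm{w_{k_j}}$, and call $[k_j,k_{j+1})$ an \emph{epoch}.

\emph{Large predictions contribute to every epoch.} Fix an epoch, and put $R=\norm{w_{k_j}}$ and $x_k=w_k/R$. For $k_j\le k\le k_{j+1}$, these points lie in the ball $K$ of radius $4$ about the origin. They satisfy the hypothesis of Theorem~\ref{thm:balance} for $f_i=p_i$, with coefficients $R^{L-2}\eta_{ik}$. Define weights and values by
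\[
\pi_{ik}=\frac{\eta_{ik}\,p_i(w_k)}{R^2},\quad\theta_{ik}=-\log p_i(x_k)\quad(i\ge1),\qquad\pi_{0k}=\norm{\Delta_k}^2,\quad\theta_{0k}=-\tfrac12\log\norm{\Delta_k}.
\]
The weights are nonnegative, and by~\eqref{eq:euler} their sum over the epoch lies in $[3/(2L),15]$. Theorem~\ref{thm:balance} gives $\sum\pi_{ik}\theta_{ik}\le16C$. Moreover, the $\theta_{ik}$ are bounded below by a constant depending only on the $p_i$. By Markov's inequality, there is $\Theta>0$, depending only on $(p_i,D_i)$, such that the terms with $\theta_{ik}>\Theta$ have total weight at most $1/(2L)$.

Take $\delta=e^{-2\Theta}/4$. Since $\norm{\Delta_k}\le2\delta$, every $\theta_{0k}$ exceeds $\Theta$. So the terms with $i\ge1$ and $p_i(x_k)\ge e^{-\Theta}$ have total weight at least $1/L$. With $c_0=2^{-L}e^{-\Theta}$, this implies
\begin{equation}\label{eq:epoch}
\sum_{k_j\le k<k_{j+1}}A_k\ge\frac1{4L},\qquad\text{where }A_k=\sum_i\frac{\eta_{ik}\,p_i(w_k)}{\norm{w_k}^2}\,\mathbf 1[p_i(u_k)\ge c_0].
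\end{equation}

\emph{Comparison with the smallest prediction.} Let $\psi(a)=a|l'(a)|$. By Assumption~\ref{hyp:general}, there is $q_1\ge q$ such that $|l'(a)|\le|l'(b)|/8$ whenever $b\ge q_1$ and $a\ge2b$. Iterating gives $\psi(a)\le2\cdot4^{-r}\psi(b)$ when $b\ge q_1$ and $2^r\le a/b<2^{r+1}$, for an integer $r\ge1$. Also, $\psi$ is continuous and positive on $[q,q_1]$. Hence $\psi$ is bounded on $[q,\infty)$, and $\psi(a)/\psi(b)\to0$ as $a/b\to\infty$, uniformly in $b\ge q$.

Put $\beta_k=\gamma_k\psi(\sm(w_k))/(n_b\norm{w_k}^2)$, which tends to zero on $\mathcal G$. Let $\xi_k$ be the indicator that $B_k$ contains the first index attaining $\sm(w_k)$, so that $\mathbb E[\xi_k|\cF_k]=n_b/n$. The sum of $\beta_k\xi_k$ over an epoch is at most the total weight, hence at most $15$. Apply Lemma~\ref{lem:bc} to $\beta_k\xi_k$, with $\beta_k$ truncated to $[0,1]$. It gives $\sum_{k_0\le k<k_J}\beta_k=O(J)$ almost surely on $\mathcal G$.

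If $\sm(u_k)\to0$, the property of $\psi$ gives $A_k=o(\beta_k)$. Then $\sum_{k_0\le k<k_J}A_k=o(J)$, which contradicts~\eqref{eq:epoch}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scenario}]
On $\cE'$ we have $\norm{h_k}\le nG\bg_k\to0$. If $L\ge2$, then also $l'(p_i(w_k))\to0$ with $p_i(w_k)\ge q_0$, so $\sm(w_k)\to\infty$. Thus $\cE'\subset\mathcal G$ in both cases of the statement. Conclude by Proposition~\ref{prop:limsup} and (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\kappa=\delta/(nG)$, and let $\mathcal H$ be the event on the right-hand side. By (F1), almost surely on $\cE$ the norm diverges and the loss is exponentially small in $\norm{w_k}^L$. So $\cE$ implies both $\mathcal H$ and $\cL(w_k)\to0$. For $L\le2$, $\cL(w_k)\to0$ in turn implies $\mathcal H$. It remains to show that $\mathcal H$ implies $\cE$.

On $\mathcal H$ the norm eventually increases, by~\eqref{eq:euler}. If it were bounded, the right-hand side of~\eqref{eq:euler} would eventually exceed a positive constant, which is absurd. So $\mathcal H\subset\mathcal G$, and $\limsup\sm(u_k)>0$ almost surely on $\mathcal H$. We now show that the normalized margin cannot keep returning to zero, by localizing the stochastic approximation argument of \citet{SS25}.

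\emph{The recursion away from zero margin.} Fix a rational $b>0$ and let $J=\{k:\sm(u_k)\ge b/2\}$. For $k\in J$, $\bg_k\le\gamma\norm{w_k}^{L-2}e^{-b\norm{w_k}^L/2}$. Write $h_k=\bg_k(g_k+\zeta_k)$, where
\[
g_k=\sum_i\lambda_{ik}\frac{\mathsf a_i(w_k)}{\norm{w_k}^{L-1}},\qquad\lambda_{ik}=\frac{l'(p_i(w_k))}{\sum_jl'(p_j(w_k))}.
\]
The noise $\zeta_k$ is bounded and $\mathbb E[\zeta_k|\cF_k]=0$. With $\Pi_k$ the projection on $u_k^\perp$, we have for large $k\in J$
\begin{equation}\label{eq:sa}
u_{k+1}=\frac{u_k+h_k}{\norm{u_k+h_k}}=u_k+\bg_k\Pi_kg_k+\bg_k\Pi_k\zeta_k+O(\bg_k^2).
\end{equation}
On $J$ we have $\lambda_{ik}\le2\exp(-\norm{w_k}^L(p_i(u_k)-\sm(u_k)))$. Since the $D_i$ have closed graphs, the distance from $(u_k,\Pi_kg_k)$ to the graph of $\bar D_s$ tends to zero along $J$.

\emph{The errors are summable.} Let $Z_k=\mathbf 1[k\in J]\min(1,\ip{h_k}{u_k}/\norm{w_k})$, which lies in $[0,1]$ by Euler's identity. On $\mathcal H$, for large $k$,
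\[
Z_k\le\frac{\norm{w_{k+1}}-\norm{w_k}}{\norm{w_k}^2}\le\frac2{\norm{w_k}}-\frac2{\norm{w_{k+1}}},
\]
so $\sum Z_k<\infty$. For large $k\in J$ the truncation is inactive whatever the batch, and $\mathbb E[Z_k|\cF_k]\ge Lb\bg_k/(2\norm{w_k})\ge\bg_k^2$. By Lemma~\ref{lem:bc}, $\sum_{k\in J}\bg_k^2<\infty$. By the martingale convergence theorem, $\sum_{k\in J}\bg_k\Pi_k\zeta_k$ converges as well. Both statements hold almost surely on $\mathcal H$, for all rational $b>0$ at once.

\emph{No downcrossings.} Suppose that $\liminf\sm(u_k)=0$. By (F2), there is a rational $b\in(0,\limsup\sm(u_k))$ outside $\sm(\cZ_s)$. There are then times $r_j<r_j'$, with $r_j\to\infty$, such that
\[
\sm(u_{r_j})\ge b,\qquad b/2\le\sm(u_k)<b\ \text{ for }r_j<k<r'_j,\qquad\sm(u_{r'_j})<b/2.
\]
Let $\mathsf v_j$ be the polygonal curve that starts at $u_{r_j}$ and moves with velocity $\Pi_kg_k$ for a time $\bg_k$, for $k=r_j,\dots,r_j'-1$. By~\eqref{eq:sa} and the previous step, its vertices are uniformly within $o(1)$ of the corresponding $u_k$. Its speed is bounded and $\sm$ drops by at least $b/2$, so its duration exceeds some fixed $T>0$ for large $j$.

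By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:closure}, a subsequence converges on $[0,T]$ to a solution of $\dot{\mathsf u}\in\bar D_s(\mathsf u)$. This solution satisfies $\sm(\mathsf u(0))=b$ and $\sm(\mathsf u(T))\le b$. By (F2) it is constant, so $\mathsf u(0)\in\cZ_s$. This contradicts the choice of $b$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Fre73} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1, 1973.
\end{thebibliography}

\appendix

\section{Logarithmic derivations}\label{app:der}

To prove Theorem~\ref{thm:balance}, we attach to each point $x$ a set of velocities, along which every semialgebraic function $f$ changes at the rate $\varphi(f(x))+O(|f(x)|)$. This appendix constructs the velocities. Appendix~\ref{app:balance} pairs them with the steps $\Delta_k$ and shows that the resulting sum nearly telescopes.

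\paragraph{Conventions.}
We work in an ultrapower $\sR$ of $\R$ along a nonprincipal ultrafilter on $\mathbb N$, and in $\sC=\sR[\sqrt{-1}]$ \citep{Gol98}. In both appendices, $a=O(r)$ means that $|a|\le Cr$ for \emph{some} ordinary integer $C$, and $a\ll r$ means that $C|a|\le r$ for all of them. Besides transfer, we use \emph{saturation}: countably many internal sets with the finite intersection property have a common element. It has the following consequence.
\begin{itemize}
\item[(U)] If $(a_k)$ and $(r_k)$ are internal hyperfinite families, with $r_k\ge0$ and $a_k=O(r_k)$ for each $k$, then one constant serves for all $k$. In particular, $\sum a_k=O(\sum r_k)$.
\end{itemize}
Indeed, the internal sets $\{k:|a_k|>Cr_k\}$ decrease with $C$ and have empty intersection, so one of them is empty.

Fix a countable real closed field $\Bbbk\subset\R$ over which $K$, the $f_i$ and their partitions from Proposition~\ref{prop:strat} are defined. A \emph{$\Bbbk$-set} or \emph{$\Bbbk$-function} is a semialgebraic set or function defined over $\Bbbk$. There are countably many of them, and we denote their extensions to $\sR$ by the same letters.

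The function $\varphi(a)=-a\log|a|$ makes sense on $\sC$. It satisfies
\begin{equation}\label{eq:phi}
\varphi(ab)=a\varphi(b)+b\varphi(a),\qquad\varphi(a)=-a\log r+O(r)\quad\text{if $r>0$ and $a=O(r)$},
\end{equation}
the second relation because $t\log t$ is bounded on bounded subsets of $(0,\infty)$. So $\varphi$ is additive up to $O(r)$ on finite sums of terms that are $O(r)$.

Let $F$ be a countable field with $\Bbbk\subset F\subset\sC$. A derivation $\sd:F\to\sC$ that vanishes on $\Bbbk$ is \emph{logarithmic} if
\begin{equation}\label{eq:log}
\sd a=\varphi(a)+O(|a|)
\end{equation}
for all $a\in F$. The zero derivation on $\Bbbk$ is logarithmic. For any derivation, the elements satisfying~\eqref{eq:log} are closed under products and quotients.

\begin{lemma}\label{lem:ext}
For every $a\in\sC$, a logarithmic derivation on $F$ extends to a logarithmic derivation on $F(a)$. If $F(a)\subset\sR$ and $\sd$ takes values in $\sR$, the extension can be chosen with values in $\sR$.
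\end{lemma}

\begin{proof}
The second claim follows from the first by taking real parts.

\emph{Algebraic elements.} The derivation extends uniquely to the algebraic closure of $F$. We prove~\eqref{eq:log} there by induction on the degree of $a$ over $F$. Let $P=\prod_i(X-a_i)$ be the minimal polynomial of $a=a_1$, of degree at least $2$, and let $r_0=\min_{i>1}|a-a_i|$.

Some root of $P'$ is at distance $O(r_0)$ from $a$. Otherwise $P'(z)/P'(a)$ would be infinitely close to $1$ on the segment from $a$ to the nearest other root of $P$, whereas the integral of $P'$ over this segment vanishes. Let $c$ be such a root if $r_0<|a|$, and let $c=0$ if not. Put $b=a-c$ and $r=|b|>0$. In both cases $r=O(r_0)$ and $r=O(|a|)$. By induction, \eqref{eq:log} holds on $F(c)$.

Write $P=\sum_jP_j(X-c)^j$ with $P_j\in F(c)$. Then
\[
\sum_j|P_j|r^j\le\prod_i(r+|c-a_i|)=O\Big(r\prod_{i>1}|a-a_i|\Big)=O(r|P'(a)|).
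\]
Applying first $\sd$ and then $\varphi$ to $\sum_jP_jb^j=0$, and using~\eqref{eq:phi}, we get
\[
P'(a)\,\sd b+\sum_jb^j\,\sd P_j=0,\qquad P'(a)\,\varphi(b)+\sum_jb^j\varphi(P_j)=O(r|P'(a)|).
\]
Subtracting gives $\sd b=\varphi(b)+O(r)$. Since $b$ and $c$ are $O(|a|)$, their sum $a$ satisfies~\eqref{eq:log}.

\emph{Transcendental elements.} We may now assume that $F$ is algebraically closed and $a\notin F$. Any value $t=\sd a$ defines an extension. Every element of $F(a)$ is an element of $F$ times a product of factors $(a-c)^{\pm1}$ with $c\in F$. So it suffices to find $t$ such that
\[
t=t_c+O(|a-c|)\quad\text{for all }c\in F,\qquad\text{where }t_c=\sd c+\varphi(a-c).
\]
By~\eqref{eq:phi} and~\eqref{eq:log}, $t_{c'}-t_c=O(|a-c|)$ whenever $a-c'=O(|a-c|)$. If one $c'$ has the latter property for all $c$, take $t=t_{c'}$.

Otherwise, as $F$ is countable, there are $c_j\in F$ whose distances $r_j=|a-c_j|$ satisfy $r_{j+1}\ll r_j$ and eventually fall below each $|a-c|$. The internal conditions $|t-t_{c_{j+1}}|\le r_j$ have the finite intersection property, since $t_{c_J}$ satisfies those with $j<J$. By saturation, some $t$ satisfies all of them. Given $c$, choose $j$ with $r_j\le|a-c|$. Then $t-t_c=(t-t_{c_{j+1}})+(t_{c_{j+1}}-t_c)=O(|a-c|)$.
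\end{proof}

The next lemma is a statement about ordinary real numbers. Estimates of this kind are known \citep{HY18}, and we include a short proof.

\begin{lemma}\label{lem:grad}
Let $h$ be a $\Bbbk$-function on a bounded open $\Bbbk$-set $U\subset\R^j$. There are $C>0$ and a compact $\Bbbk$-set $E$ of dimension less than $j$, containing the boundary of $U$, such that $h$ is differentiable on $U\setminus E$ and $\dist(s,E)\norm{\nabla h(s)}\le C|h(s)|$ there.
\end{lemma}

\begin{proof}
The function $h$ satisfies an equation $\sum_rq_r(s)h(s)^r=0$, where $r$ ranges over a nonempty finite set and the $q_r$ are nonzero polynomials over $\Bbbk$. Let $E$ contain the boundary of $U$ and the zeros of the $q_r$ in $\overline U$. By cell decomposition, we can enlarge $E$ so that, on each component of $U\setminus E$, $h$ is $C^2$ and vanishes everywhere or nowhere. In the second case, we can also require each $\partial_i\log|h|$ and $\partial_i^2\log|h|$ to have constant sign, possibly zero.

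Fix $s$ in a component of the second kind, and an index $i$. Put $R=\dist(s,E)$ and $S=R\,|\partial_ih(s)/h(s)|$. We must bound $S$ independently of $s$. For a suitable sign, the function $g(t)=\log|h(s\pm tRe_i)|$ is monotone on $[0,1)$, with $|g'|\ge S$.

On this line the $q_r$ are nonzero polynomials in $t$ of bounded degree. Let $M_r$ be the maximum of $|q_r|$ for $t\in[0,1]$. Remove from $[0,1)$ intervals of a fixed small length around the real parts of all their complex roots, leaving a set $I$ of measure at least $1/2$. By factorization, each $|q_r|$ is within a bounded factor of $M_r$ on $I$.

As the terms $q_rh^r$ sum to zero, the two largest in absolute value are within a bounded factor of each other. So for $t\in I$, $g(t)$ is within a bounded distance of one of the finitely many numbers $\log(M_r/M_{r'})/(r'-r)$. Hence $g(I)$ has bounded measure. This measure is at least $S/2$.
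\end{proof}

\paragraph{Sheets.}
A \emph{sheet} of dimension $j\ge1$ is a nonempty bounded $\Bbbk$-set $M$ which, in some orthonormal coordinates defined over $\Bbbk$, is the image of $\Gamma(s)=(s,\xi(s))$. Here $\xi$ is $C^1$ on an open set $U\subset\R^j$ and $\norm{D\xi}\le1/2$. The frontier $\fr M=\overline M\setminus M$ is compact and has dimension less than $j$.

Every bounded $\Bbbk$-set of dimension $j\ge1$ is the union of finitely many sheets of dimension $j$ and a $\Bbbk$-set of smaller dimension. To see this, split its smooth $j$-dimensional part into pieces whose tangent planes are close to a fixed plane, and take a $C^1$ cell decomposition of each piece in coordinates adapted to that plane.

Lifting a segment by $\Gamma$ at most doubles its length, so $\dist(\Gamma(s),\fr M)\le2\dist(s,U^c)$. Let $P_x$ be the orthogonal projection on $T_xM$. We claim that
\begin{equation}\label{eq:chord}
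\norm{y-x}\le2\norm{P_x(y-x)}\qquad\text{if }x,y\in M\text{ and }\norm{y-x}<\tfrac12\dist(x,\fr M).
\end{equation}
Indeed, write $x=\Gamma(s)$ and $y-x=(\sigma,\sigma')$. The segment $[s,s+\sigma]$ lies in $U$, so $\norm{\sigma'}\le\norm\sigma/2$. The tangent vector $\tau=D\Gamma(s)\sigma$ then satisfies $\ip\tau{y-x}\ge\frac34\norm\sigma^2\ge\frac35\norm\tau\norm{y-x}$.

\medskip
For $x\in\sR^d$, let $V(x)$ be the set of vectors $\sd x=(\sd x_1,\dots,\sd x_d)$, where $\sd$ ranges over the $\sR$-valued logarithmic derivations on the field $\Bbbk(x)$. The next proposition contains all that we use about these velocities.

\begin{proposition}\label{prop:vel}
The set $V(x)$ is nonempty, and each $b\in V(x)$ has the following properties.
\begin{enumerate}[label=\roman*)]
\item If $r>0$ and $y-x=O(r)$, there is $b'\in V(y)$ with $b'=b-(y-x)\log r+O(r)$.
\item Let $x$ lie in a $\Bbbk$-set $M$ that is a $C^1$ manifold, and let $f$ be a $C^1$ $\Bbbk$-function on $M$. Then $b\in T_xM$ and $df(x)b=\varphi(f(x))+O(|f(x)|)$.
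\item Let $x$ lie in a sheet $M$ of dimension $j$, and let $\tau\in T_xM$. If $\norm\tau\le\dist(x,Y)$ for every nonempty compact $\Bbbk$-set $Y$ of dimension less than $j$, then $b+\tau\in V(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:ext} shows that $V(x)$ is nonempty. Let $b=\sd x$. For i), extend $\sd$ to $\Bbbk(x,y)$, take $b'=\sd y$, and apply \eqref{eq:log} and~\eqref{eq:phi} to the coordinates of $y-x$.

For ii), let $s\in\sR^j$ be a transcendence basis of $\Bbbk(x)$ over $\Bbbk$. Then $s$ lies in no $\Bbbk$-set of dimension less than $j$. So it is interior to every $\Bbbk$-set containing it, and every $\Bbbk$-function $h$ defined at $s$ is $C^1$ near $s$. Extend $\sd$ to the algebraic element $h(s)$, and write its minimal equation as $P(s,h(s))=0$ with $P$ a polynomial over $\Bbbk$. This identity persists near $s$, and $h(s)$ is a simple root. Differentiating the identity, and separately applying $\sd$ to it, gives $\sd(h(s))=Dh(s)\,\sd s$.

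Each coordinate of $x$ is a real root of a polynomial over $\Bbbk(s)$. Hence $x=\zeta(s)$ for some $\Bbbk$-map $\zeta$, which sends a neighborhood of $s$ into $M$. Therefore $b=D\zeta(s)\,\sd s\in T_xM$ and $df(x)b=D(f\circ\zeta)(s)\,\sd s=\sd(f(x))$. Now use~\eqref{eq:log}.

For iii), assume $\tau\ne0$, and write $x=\Gamma(s)$ and $\tau=D\Gamma(s)\sigma$. Given a polynomial $P$ over $\Bbbk$, apply Lemma~\ref{lem:grad} to $P\circ\Gamma$, and take $Y=\fr M\cup\Gamma(E\cap U)$. Lifting a segment shows that $\norm\sigma\le\norm\tau\le\dist(x,Y)\le2\dist(s,E)$. By transfer, $\ip{\nabla P(x)}\tau=O(|P(x)|)$. So $P(x)\mapsto\ip{\nabla P(x)}\tau$ is well defined, and it extends to a derivation $\sd'$ on $\Bbbk(x)$ with $\sd'a=O(|a|)$. Then $\sd+\sd'$ is logarithmic and sends $x$ to $b+\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:balance}}\label{app:balance}

Define
\[
\omega(x,b,y)=\ip b{y-x}+\tfrac14\varphi(\norm{y-x}^2).
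\]
A \emph{link} is a quadruple $(x,y,e,g)$, with $x,y\in\sR^d$, $e\in\sR$ and $g>0$, such that
\[
\norm{y-x}^2=O(g)\qquad\text{and}\qquad e=\omega(x,b,y)+O(g)\ \text{ for every }b\in V(x).
\]
Increasing $g$ preserves this property. A \emph{chain} in a set $X$ consists of internal hyperfinite sequences $x_0,\dots,x_N\in X$, $(e_k)_{k<N}$ and $(g_k)_{k<N}$ such that each $(x_k,x_{k+1},e_k,g_k)$ is a link.

\begin{proposition}\label{prop:chain}
Every chain in a compact $\Bbbk$-set satisfies $\sum e_k=O(1+\sum g_k)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Suppose that the inequality fails for $C=1,2,\dots$, and take the ultraproduct of these counterexamples. It is an internal sequence in $K$ of the same form. Put
\[
e_k=\sum_i\eta_{ik}\varphi(f_i(x_k))+\tfrac14\varphi(\norm{\Delta_k}^2),\qquad g_k=\sum_i|\eta_{ik}f_i(x_k)|+\norm{\Delta_k}^2+\frac1N.
\]
Then $1+\sum g_k\ll|\sum e_k|$. On the other hand, Propositions~\ref{prop:strat} and~\ref{prop:vel}~ii) give $\ip b{v_{ik}}=\varphi(f_i(x_k))+O(|f_i(x_k)|)$ for all $b\in V(x_k)$. So these data form a chain in $K$, which contradicts Proposition~\ref{prop:chain}.
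\end{proof}

To prove Proposition~\ref{prop:chain}, we first show that nearby links can all be evaluated with one quadratic function.

\begin{lemma}\label{lem:quad}
Let $b\in V(x)$ and $r>0$, and put $Q_r(z)=\ip b{z-x}-\frac12\norm{z-x}^2\log r$. Let $y$ and $z$ be at distance $O(r)$ from $x$. Then
\begin{enumerate}[label=\roman*)]
\item $\omega(x,b,z)=Q_r(z)+O(r^2)$;
\item every link $(y,z,e,g)$ satisfies $e=Q_r(z)-Q_r(y)+O(g+r\norm{z-y})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t=O(r)$, \eqref{eq:phi} gives $\frac14\varphi(t^2)=\frac t2\varphi(t)=-\frac12t^2\log r+O(rt)$. This proves i). For ii), take $b'\in V(y)$ from Proposition~\ref{prop:vel}~i). Then
\[
\omega(y,b',z)=\ip{b-(y-x)\log r}{z-y}-\tfrac12\norm{z-y}^2\log r+O(r\norm{z-y}),
\]
and the first two terms add up to $Q_r(z)-Q_r(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $X$ be the set, and write $\Delta_k=x_{k+1}-x_k$. If $X$ is finite, its points have coordinates in $\Bbbk$. Then $V(x_k)=\{0\}$ and $\varphi(\norm{\Delta_k}^2)=O(\norm{\Delta_k}^2)$. So $e_k=O(g_k)$, and (U) concludes.

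Otherwise, $X$ is the union of finitely many sheets of dimension $j=\dim X\ge1$ and a set of smaller dimension. We argue by induction on $j$ and, for fixed $j$, on the number of sheets. Let $M$ be one of the sheets. Let $X'$ be the union of $\fr M$ and the closures of all the other pieces, so that $X=M\cup X'$. For every compact $\Bbbk$-set $Y$ of dimension less than $j$, the induction hypothesis applies to $X'\cup Y$. We will transform the given chain into a chain in such a set. Adding $1$ to the last $g_k$, we may assume that $g_{N-1}\ge1$.

\emph{Step 1: tangential motion is costly.} We claim that there are an ordinary integer $C$ and a nonempty compact $\Bbbk$-set $Y$, of dimension less than $j$, such that
\begin{equation}\label{eq:tangent}
\dist(x_k,Y)\,\norm{P_{x_k}\Delta_k}\le Cg_k\qquad\text{whenever }x_k\in M.
\end{equation}
If not, consider the internal sets
\[
\{(k,R):x_k\in M,\ 0<R\le\dist(x_k,Y),\ R\norm{P_{x_k}\Delta_k}>Cg_k\},
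\]
indexed by the countably many pairs $(Y,C)$. They have the finite intersection property, since we may take the union of finitely many $Y$ and the largest $C$. By saturation they share an element $(k,R)$. Let $\tau$ have length $R$ and the direction of $P_{x_k}\Delta_k$, and let $b\in V(x_k)$. By Proposition~\ref{prop:vel}~iii), $b+\tau\in V(x_k)$. The link property for $b$ and for $b+\tau$ gives $R\norm{P_{x_k}\Delta_k}=\ip\tau{\Delta_k}=O(g_k)$, a contradiction.

By (U), we can enlarge $C$ so that $\norm{\Delta_k}^2\le Cg_k$ for all $k$. Put $Z=X'\cup Y$, and note that $X\setminus Z\subset M$.

\emph{Step 2: merging links.} We cut the chain into consecutive blocks by the following internal rule. Suppose that a block starts at $k$, and put $\rho=\dist(x_k,Z)$. The block ends at the first $k'>k$ with $\sum_{k\le i<k'}g_i\ge\rho^2/(100C)$, or at $k'=N$ if there is none. Let $\bar e$ and $\bar g$ be the sums of $e_i$ and $g_i$ over $k\le i<k'$. We have $\rho^2=O(\bar g)$, including for the last block, where $\bar g\ge1$. We claim that $(x_k,x_{k'},\bar e,\bar g)$ is a link. This is clear if $k'=k+1$, so assume that $k'>k+1$. In particular, $\rho>0$.

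We first show by internal induction that, for $k\le i<k'-1$,
\begin{equation}\label{eq:short}
\norm{\Delta_i}\le3Cg_i/\rho\qquad\text{and}\qquad\norm{x_{i+1}-x_k}\le\rho/10.
\end{equation}
Since $\norm{x_i-x_k}\le\rho/10$, we have $\dist(x_i,Z)\ge0.9\rho$. Since $g_i<\rho^2/(100C)$, we have $\norm{\Delta_i}\le\rho/10$. So $x_i$ and $x_{i+1}$ lie in $M$, and \eqref{eq:chord} and~\eqref{eq:tangent} give $\norm{\Delta_i}\le2Cg_i/(0.9\rho)$. This implies the first bound. Summing it from $k$ to $i$ gives the second.

Now fix $b\in V(x_k)$ and use Lemma~\ref{lem:quad} with $x=x_k$. With $r=\rho$, part ii) and~\eqref{eq:short} give $e_i=Q_\rho(x_{i+1})-Q_\rho(x_i)+O(g_i)$ for $k\le i<k'-1$. The function $Q_\rho$ is internal, so (U) allows us to sum these relations. Put $r=\sqrt{\bar g}$. Using part i) twice, we obtain
\[
\sum_{k\le i<k'-1}e_i=Q_\rho(x_{k'-1})+O(\bar g)=\omega(x_k,b,x_{k'-1})+O(\bar g)=Q_r(x_{k'-1})+O(\bar g).
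\]
Both $x_{k'-1}$ and $x_{k'}$ are at distance $O(r)$ from $x_k$. So part ii) gives $e_{k'-1}=Q_r(x_{k'})-Q_r(x_{k'-1})+O(\bar g)$. Adding, and using part i) once more, we get $\bar e=\omega(x_k,b,x_{k'})+O(\bar g)$, as claimed.

Replace each block by its link. This changes neither $\sum e_k$ nor $\sum g_k$. After renumbering, both $x_k$ and $x_{k+1}$ are at distance $O(\sqrt{g_k})$ from $Z$, for every $k$.

\emph{Step 3: projecting on $Z$.} Choose internally a nearest point $y_k\in Z$ to each $x_k$, and put $n_k=\frac14\varphi(\norm{x_k-y_k}^2)$. The set $Z$ is a finite union of $\Bbbk$-sets that are $C^1$ manifolds, and $x_k-y_k$ is normal to one that contains $y_k$. By Proposition~\ref{prop:vel}~ii), $\omega(y_k,b,x_k)=n_k$ for all $b\in V(y_k)$. Hence
\[
(y_k,x_k,n_k,g_k),\qquad(x_k,x_{k+1},e_k,g_k),\qquad(y_{k+1},x_{k+1},n_{k+1},g_k)
\]
are links. Apply Lemma~\ref{lem:quad} to all three, with $x=y_k$, any $b\in V(y_k)$ and $r=\sqrt{g_k}$. This gives
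\[
n_k+e_k-n_{k+1}=Q_r(y_{k+1})+O(g_k)=\omega(y_k,b,y_{k+1})+O(g_k).
\]
So the sequences $(y_k)$, $(n_k+e_k-n_{k+1})$ and $(g_k)$ form a chain in $Z$. By the induction hypothesis, $n_0-n_N+\sum e_k=O(1+\sum g_k)$. Since $X$ and $Z$ are bounded, $n_0$ and $n_N$ are $O(1)$, and the proposition follows.
\end{proof}

\end{document}
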